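# Simultaneous Confidence Bands in Nonlinear Cointegrating Regression with Endogenous and Dependent Errors

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the local linear estimator of $g$ in the model $Y_t=g(X_t)+\sigma(X_t)e_t$, where $X_t$ is the partial sum of a short or long memory linear process whose innovations have finite variance and a bounded density. The Gumbel limit for its maximum deviation is known for i.i.d. errors that are independent of an $I(1)$ regressor. We prove the same limit, with the same constants, for near-epoch dependent errors that may be correlated with past, present and future innovations of the regressor. The bandwidth must decrease polynomially, undersmooth, and satisfy two inequalities that involve the moments and the dependence of the errors. For an $I(1)$ regressor the maximum may be taken between two sample quantiles, and in that case neither inequality can be weakened by a power of the sample size. Under polynomial undersmoothing, we also construct a feasible band that extends over all but a polynomially small fraction of the design points and has polynomially small coverage error.

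**Key words and phrases:** Endogeneity, Gumbel convergence, local linear estimation, long memory, near-epoch dependence, nonlinear cointegration, simultaneous confidence bands.

## 1. Introduction

A cointegrating regression, in the sense of Engle and Granger (1987), describes a long-run relation between trending series and leaves the short-run dynamics to the error. The error is therefore expected to be serially dependent and correlated with the shocks that drive the regressor. This paper allows both features in the nonlinear model

$$Y_t=g(X_t)+\sigma(X_t)e_t,\qquad t=1,\dots,n, \tag{1.1}$$

in which $(X_t)$ is integrated, $(e_t)$ is stationary, and $g$ and $\sigma$ are unknown.

The pointwise theory of kernel estimation in such models is well developed. Karlsen *et al* (2007) treated null recurrent Markov regressors. Wang and Phillips (2009, 2016) found that kernel estimators remain asymptotically mixed normal when an integrated regressor is endogenous. Uniform convergence rates under exogeneity were given by Wang and Wang (2013), Chan and Wang (2014) and Gao *et al* (2015). Duffy (2017) obtained uniform rates for endogenous linear errors, on random domains that contain most of the sample. A rate alone does not give the critical value of a simultaneous confidence band (SCB).

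For a kernel $K$ and a bandwidth $h$, put $K_j(u)=u^jK(u)$ and $V_{nj}(x)=\sum_tK_j[(X_t-x)/h]$. The local linear estimator is

$$\widehat g_n(x)=\frac{\sum_t w_t(x)Y_t}{\sum_t w_t(x)},\qquad w_t(x)=K\Big(\frac{X_t-x}{h}\Big)V_{n2}(x)-K_1\Big(\frac{X_t-x}{h}\Big)V_{n1}(x).$$

Let $S_n^2(x)=\sum_tK^2[(X_t-x)/h]$ and $V_n(x)=\sum_tw_t(x)/[V_{n2}(x)S_n(x)]$. These ratios are set to zero where their denominators vanish. An SCB on an interval $I_n$ requires the distribution of

$$\Delta_n=\sup_{x\in I_n}|T_n(x)|,\qquad T_n(x)=V_n(x)[\widehat g_n(x)-g(x)]/\sigma(x). \tag{1.2}$$

Limit laws of this kind go back to Bickel and Rosenblatt (1973); see Liu and Wu (2010) for stationary time series. The closest work to ours is Li, Liu, Wang and Wu (2017). They proved that $\Delta_n$ is asymptotically Gumbel when $(X_t)$ is $I(1)$, the errors are i.i.d. and independent of the whole regressor process, and $I_n=[-B_n,B_n]$ with $B_n$ at most of order $\sqrt n$ divided by a power of $\log n$. Their Remark 1 identifies the independence assumption as a limitation that appears hard to remove. To our knowledge, no limit law for $\Delta_n$ is available in the literature under endogeneity.

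We remove that assumption and allow nonlinear, serially dependent errors, including some with long memory. We also allow long memory in the increments of the regressor. In the $I(1)$ case we admit intervals that hold any fixed fraction of the sample below one, whereas $[-B_n,B_n]$ holds a vanishing fraction. Under endogeneity one cannot condition on the regressor. Existing Gaussian approximations for high-dimensional martingales, such as those of Belloni and Oliveira (2018) and Cattaneo *et al* (2022), need a quadratic variation close to a matrix known at time zero, while ours involves a local time. We condition instead on a coarse and randomly perturbed record of the path. This record nearly determines the quadratic variation, and it reveals so little about any short stretch of innovations that the martingale cancellations survive.

Section 2 states the conditions and the limit theorem. Section 3 constructs the bands, and Section 4 examines the conditions through examples. The main results are proved in Section 5, and Section 6 concludes. Two appendices contain the technical lemmas and the proofs of three propositions.

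## 2. Main results

Let $\xi_t=(\eta_t,\nu_t)$, $t\in\mathbb Z$, be i.i.d., with $\eta_t$ real and $\nu_t$ in any measurable space. The two components may be dependent. We write $\|\cdot\|_p$ for the $L^p$ norm of a random variable, and $C,c$ for positive constants that can change between appearances.

**(A1) [Regressor]** $X_t=\sum_{j=1}^tx_j$ and $x_j=\sum_{k\ge0}\phi_k\eta_{j-k}$, where $\eta_0$ has mean zero, variance one and a bounded density. Either $\sum|\phi_k|<\infty$ and $\sum\phi_k\ne0$, in which case $H=1/2$, or $\phi_k\sim\phi k^{H-3/2}$ with $\phi\ne0$ and $1/2<H<1$.

**(A2) [Regression and scale functions]** $g$ is differentiable, and $|g'(y)-g'(x)|\le g_0(x)|y-x|$ whenever $|y-x|\le c$. The function $\sigma$ is positive and $\log\sigma$ is Lipschitz.

**(A3) [Errors]** $e_t$ is a fixed measurable function of $(\xi_{t+j})_{j\in\mathbb Z}$, with $\mathsf Ee_t=0$, $\mathsf Ee_t^2=1$ and $\|e_t\|_q<\infty$ for some $q>2$. For some $\beta\in(0,1]$ and all $M\ge1$,
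$$\|e_t-e_t^{(M)}\|_q\le CM^{-\beta},\qquad e_t^{(M)}=\mathsf E(e_t\mid\xi_j,\ |j-t|<M).$$

**(A4) [Bandwidth]** Let $N=n^{1-H}h$. For some $\delta>0$ and all large $n$, we have $h\le n^{-\delta}$ and
$$n^{1/q}N^{-1/2}\le n^{-\delta},\qquad n^{-\beta}N^{1/2}(n/N)^{1/q}\le n^{-\delta}. \tag{2.1}$$

**(A5) [Kernel]** $K\ge0$ is Lipschitz on $\mathbb R$ and vanishes outside $[-A,A]$, with $\int K>0$ and $\int K_1=0$.

**Remark 1.** The number $N$ is the typical count of observations in a window of width $h$. Condition (A3) is near-epoch dependence, and it does not ask that $e_t$ be uncorrelated with any $\eta_s$. The first inequality in (2.1) controls single large errors, and the second controls their dependence.

Put $\lambda_2=\int K^2$ and $\kappa_2=\int(K')^2/(2\lambda_2)$. Let $Z$ be a continuous centred stationary Gaussian process, independent of everything else, with covariance
$$r(s)=\lambda_2^{-1}\int K(u)K(u+s)\,du=1-\kappa_2s^2+o(s^2)\quad(s\to0),$$
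and write $Z_h(x)=Z(x/h)$. Let $X_{(1)}\le\dots\le X_{(n)}$ be the ordered design points, and fix $0<\pi_1<\pi_2<1$.

**Theorem 1.** *Assume (A1)–(A5), and suppose that either*

*(i) $I_n=[-B_n,B_n]$, where $B_n$ is nonrandom, $B_n/h\to\infty$ and $B_n=o(n^H)$; or*

*(ii) $H=1/2$ and $I_n=[X_{(\lceil\pi_1n\rceil)},X_{(\lceil\pi_2n\rceil)}]$.*

*Suppose also that*
$$(N\log n)^{1/2}h^2\sup_{x\in I_n}g_0(x)/\sigma(x)\to0\quad\text{in probability}. \tag{2.2}$$
*Then, with $\bar h=h/|I_n|$, for every $z\in\mathbb R$,*
$$\mathsf P\big\{(2\log\bar h^{-1})^{1/2}(\Delta_n-d_n)\le z\big\}\to e^{-2e^{-z}}, \tag{2.3}$$
*where*
$$d_n=(2\log\bar h^{-1})^{1/2}+(2\log\bar h^{-1})^{-1/2}\log\frac{\kappa_2^{1/2}}{2^{1/2}\pi}.$$

**Remark 2.** Case (i) contains Theorem 1 of Li *et al* (2017). Their integrability condition on the characteristic function gives a bounded density, and their i.i.d. errors satisfy (A3) with $\beta=1$. They assume $N/n^{\delta_0}\to\infty$ and $q=2p$ moments with $p>1/\delta_0$, which gives (2.1). Their conditions $\inf\sigma>0$ and $nh^{10}\sup_{|x|\le2B_n}[1+g_0^4(x)]=O(\log^{-8}n)$ give (2.2) and the polynomial decay of $h$. Intervals of type (ii) are used in their simulations but lie outside their theorem.

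**Remark 3.** Duffy (2017) bounded the normalized stochastic error by $O_P(\log n)$ for endogenous linear errors whose coefficients satisfy $\sum k^{7/6}|\theta_k|<\infty$. That bound leaves room for a loss of $\log^{1/2}n$ relative to the exogenous case. Under the conditions of Theorem 1 there is no loss, even in the centring constant. Duffy also covers infinite variance, antipersistence and random bandwidths, which we do not.

## 3. Construction of SCBs

Following Wang and Wang (2013) and Li *et al* (2017), we estimate the scale by
$$\widehat\sigma_n^2(x)=V_{n0}^{-1}(x)\sum_t[Y_t-\widehat g_n(X_t)]^2K[(X_t-x)/h].$$
In what follows, $\gamma_0>0$ is a small constant that depends only on $(H,q,\beta,\delta)$. It is fixed in Proposition 4.

**Proposition 1.** *Under (A1)–(A5) there is $c>0$ such that, with probability $1-O(n^{-c})$,*
$$|\widehat\sigma_n(x)/\sigma(x)-1|\le n^{-c}+Ch^2g_0(x)/\sigma(x)\quad\text{for all }x\text{ with }S_n^2(x)\ge Nn^{-2\gamma_0}.$$
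*Moreover, Theorem 1 remains true with $\widehat\sigma_n$ in place of $\sigma$ in (1.2).*

Put $z_\alpha=-\log[-\frac12\log(1-\alpha)]$. Under the conditions of Theorem 1, the band
$$\widehat g_n(x)\pm\big[d_n+z_\alpha(2\log\bar h^{-1})^{-1/2}\big]\widehat\sigma_n(x)/V_n(x),\qquad x\in I_n,$$
has asymptotic level $1-\alpha$. It needs neither an instrument nor a long-run variance estimate.

Our second band lets the data choose the domain and avoids the Gumbel approximation. For $\gamma>0$ define
$$\omega_n(x)=\psi\Big(\frac{n^\gamma S_n^2(x)}{\sup_yS_n^2(y)}\Big),\qquad\psi(u)=\min\{1,(u-1)_+\}.$$
Let $\widehat z_\alpha$ be the $(1-\alpha)$ quantile, given the data, of $\sup_x\omega_n(x)|Z_h(x)|$. It can be simulated, because the law of $Z$ depends only on $K$. The band is
$$\widehat g_n(x)\pm\frac{\widehat z_\alpha\,\widehat\sigma_n(x)}{\omega_n(x)V_n(x)},\qquad\omega_n(x)>0. \tag{3.1}$$
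It has the usual shape where $\omega_n=1$ and widens where the design is sparse.

**Theorem 2.** *Assume (A1)–(A5) and $N^{1/2}h^2\sup_{|x|\le n^{H+\delta}}g_0(x)/\sigma(x)=O(n^{-\delta})$. For each $\gamma\in(0,\gamma_0]$ and $\alpha\in(0,1)$ there is $c>0$ such that*
$$\mathsf P\{g(x)\text{ lies in (3.1) whenever }\omega_n(x)>0\}=1-\alpha+O(n^{-c}).$$
*With probability $1-O(n^{-c})$, we have $\omega_n(X_t)=1$ for all but at most $n^{1-\gamma/2}$ indices $t\le n$.*

**Remark 4.** Theorem 2 holds for every $H\in[1/2,1)$, and (3.1) is computed without knowing $H$. The values of $c$ and $\gamma_0$ supplied by the proof are small, and we make no claim that they are optimal.

## 4. Examples

In this section $H=1/2$ and $N=n^a$ with $0<a<1/2$. Then (A4) is equivalent to
$$\frac1q<\frac a2,\qquad\beta>\frac a2+\frac{1-a}{q}. \tag{4.1}$$

**Example 1.** Let $e_t=\sum_{j\in\mathbb Z}\theta_j\nu_{t-j}$ have unit variance, where $\nu_t$ is real and centred, has $q$ moments, and may be correlated with $\eta_t$. Suppose that $|\theta_j|\le C(1+|j|)^{d-1}$ with $0\le d<1/2$. Burkholder's inequality gives (A3) with $\beta=1/2-d$, and the same holds for standardized Lipschitz transforms of $e_t$. Take $h\le n^{-1/10}$, so that $a\le2/5$, and let $q>2/a$. The lower bound on $\beta$ in (4.1) is then less than $a-a^2/2\le8/25$. Thus every memory parameter $d\le0.18$ is admitted. If all moments exist, so is every $d<0.3$.

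**Example 2.** Let $(X_t)_{t\in\mathbb Z}$ be a standard Gaussian random walk with $X_0=0$. Put $n_k=2^k$, $N_k=n_k^a$ and $h_k=n_k^{a-1/2}$. Let $\nu_t=(\nu_{t,k})_{k\ge1}$ consist of independent symmetric variables in $\{0,\pm1\}$, independent of the walk, with $\mathsf P(\nu_{t,k}\ne0)=1/n_k$. Up to a constant that makes the variance one, define
$$e_t=\sum_kk^{-2}n_k^{1/q}\nu_{t,k}, \tag{4.2}$$
or
$$e_t=\sum_kn_k^{-\beta}\Big(\frac{n_k}{N_k}\Big)^{1/q}u_{t,k},\qquad u_{t,k}=\sum_{|s-t|<n_k}\nu_{s,k}1\{|X_t-X_s|\le Ah_k\}. \tag{4.3}$$
The errors (4.2) have rare large values. In (4.3) a rare shock recurs when the regressor returns to the level at which it struck. These processes show that both exponents in (4.1) are sharp.

**Theorem 3.** *Let $(X_t)$ be a standard Gaussian random walk, $g=0$ and $\sigma=1$. Let $K$ satisfy (A5) with $K(0)>0$, and let $I_n$ be as in Theorem 1(ii). Fix $q>2$, $\beta\in(0,1]$ and $a\in(0,1/2)$. If either inequality in (4.1) is strictly reversed, there are errors satisfying (A3) for which $\limsup_n\mathsf P(\Delta_n>n^c)>0$ for some $c>0$. In particular, (2.3) fails.*

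## 5. Proofs of the main results

Until the proof of Theorem 3 we assume (A1)–(A5) and take $n$ large. Since $N\le n^{1/2}$, (2.1) implies $q>4$, $\delta\le1/4$ and $N\ge n^{2\delta}$. Shifting the index of $(\xi_t)$ preserves (A3), so we may assume $\phi_0\ne0$. Put $\mathcal F_s=\sigma(\xi_j,\,j\le s)$ and $\mathsf E_s=\mathsf E(\cdot\mid\mathcal F_s)$.

We write $\zeta\prec a_n$ if $\|\zeta\|_p=O(n^\varepsilon a_n)$ for all $p\ge1$ and $\varepsilon>0$, uniformly in any indices on which $\zeta$ depends. Such bounds pass to products, to conditional expectations and to maxima of $O(n^C)$ variables. They imply that $\mathsf P(|\zeta|>n^\varepsilon a_n)$ decays faster than any power of $n$. An event is *likely* if its probability is $1-O(n^{-c})$ for some $c>0$. A variable $\zeta$ is *negligible* if $\{|\zeta|\le n^{-c}\}$ is likely for some $c>0$. Since $\|X_t-X_s\|_2\le C|t-s|^H$, the usual dyadic decomposition gives
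$$\big\|\max_{t\le n}|X_t|\big\|_2\le Cn^H\log n. \tag{5.1}$$

Let $\mathcal K$ be the class of Borel functions that are bounded by $C_0$ and vanish outside a union of at most $C_0$ subintervals of $[-2n^2,2n^2]$ of length $h$. The constant $C_0$ is arbitrary and affects no exponent, so squares and sums of boundedly many members are again treated as members. We abbreviate $f(X_t)$ to $f_t$, and put
$$\epsilon_n=n^{-c_0},\qquad c_0=\min\{\beta\delta/8,\ (1-H)/48\}.$$

The proofs rest on three propositions, established in Appendix B.

*A martingale approximation.* Let $m$ be the power of two in $[n^{\delta/8},2n^{\delta/8})$, and set $\ell=m^2$ and $\tau=n^{1/q+\delta/2}$. Let $\bar e_t$ be $e_t^{(m)}1\{|e_t^{(m)}|\le\tau\}$ minus its mean. Call $\{t:(i-1)\ell<t\le i\ell\}$ the $i$th *period*, and call $\mathcal B_i=\{t\le n:(i-1)\ell+2m\le t\le i\ell-m\}$ its *core*. Define
$$\Sigma_i=N^{-1/2}\sum_{t\in\mathcal B_i}f_t\bar e_t,\qquad\bar\Sigma_i=\mathsf E_{(i-1)\ell}\Sigma_i,\qquad D_i(f)=\Sigma_i-\bar\Sigma_i.$$
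The $D_i(f)$ are martingale differences for $(\mathcal F_{i\ell})$. Split the periods that meet $[1,n]$ into $J=\lceil\epsilon_n^{-1/2}\rceil$ consecutive groups $\mathcal I_1,\dots,\mathcal I_J$ whose sizes differ by at most one. Let $\mathcal T_b$ be the set of times $t\le n$ in group $b$, and put $U_b(f)=\sum_{i\in\mathcal I_b}D_i(f)$.

**Proposition 2.** *For $f\in\mathcal K$, we have $|D_i(f)|\le Cn^{-\delta/4}$, $\sum_bU_b(f)\prec1$ and*
$$\sum_{i\in\mathcal I_b}D_i^2(f)-N^{-1}\sum_{t\in\mathcal T_b}f_t^2\prec\epsilon_n. \tag{5.2}$$
*Over any nonrandom family of $O(n^C)$ members of $\mathcal K$, the maxima of*
$$\Big|N^{-1/2}\sum_tf_te_t-\sum_bU_b(f)\Big|\quad\text{and}\quad\Big|N^{-1}\sum_tf_t(e_t^2-1)\Big|$$
*are negligible.*

*A perturbed record of the path.* Let $R=n^{H-1/24}$ and $\Lambda(u)=(1-|u|)_+$. For $b\le J$ and $y\in R\mathbb Z$ with $|y|\le3n^2$, put
$$L_b(y)=n^{H-1}R^{-1}\sum_{t\in\mathcal T_b}\Lambda[(X_t-y)/R].$$
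Let $\Theta(X)$ list all these numbers together with $n^{-H}X_{(\lceil\pi_jn\rceil)}$, $j=1,2$. Form $\widetilde\Theta$ by adding to its coordinates i.i.d. Laplace variables of scale $n^{-1/24}$, independent of everything else, and let $\mathcal C=\sigma(\widetilde\Theta)$. For two paths $X$ and $X'$, the $\ell^1$ distance between $\Theta(X)$ and $\Theta(X')$ is at most $Cn^HR^{-2}\max_t|X_t-X_t'|$. The conditional density $\rho(\theta\mid X)$ of $\widetilde\Theta$ therefore satisfies
$$|\log\rho(\theta\mid X)-\log\rho(\theta\mid X')|\le Cn^{1/8-H}\max_t|X_t-X'_t|. \tag{5.3}$$
This is the Laplace mechanism of Dwork *et al* (2006). Tian and Taylor (2018) used added noise to preserve Gaussian limits under conditioning in selective inference. Here the noise appears only in the proof.

For $|x|\le2n^2$, let $\widetilde L_b(x)$ be the positive part of the perturbed $L_b(y)$ at the lattice point $y$ nearest to $x$, and put $\widetilde L=\sum_b\widetilde L_b$. With two-sided Brownian motions $W_b$, independent of each other and of everything else, define $G_b(f)=h^{-1/2}\int f\widetilde L_b^{1/2}\,dW_b$. Let $\mathcal H_b$ be generated by $\mathcal C$ and the $\xi_t$ that precede $\mathcal T_b$.

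**Proposition 3.** *(a) For $f\in\mathcal K$,*
$$N^{-1}\sum_{t\in\mathcal T_b}f_t-h^{-1}\int f\widetilde L_b\prec\epsilon_n.$$
*Also $\sup\widetilde L_b\prec J^{H-1}$, $\sup\widetilde L\prec1$, and $\sup_{|x-x'|\le1}|\widetilde L(x)-\widetilde L(x')|\prec\epsilon_n^{1/2}$.*

*(b) For each fixed $k$ and $f^1,\dots,f^k\in\mathcal K$,*
$$\mathsf E\Big[\prod_{j\le k}U_b(f^j)-\prod_{j\le k}G_b(f^j)\,\Big|\,\mathcal H_b\Big]\prec\epsilon_n.$$

*A Gaussian approximation.* Define the stochastic part of $T_n$ and a well-sampled set by
$$T_n^0(x)=\frac{\sum_tw_t(x)\sigma(X_t)e_t}{V_{n2}(x)S_n(x)\sigma(x)},\qquad\mathcal D=\{x:|x|\le n^2,\ \widetilde L(x)\ge n^{-3\gamma_0}\}.$$

**Proposition 4.** *There is $\gamma_0\in(0,\delta/10]$, depending only on $(H,q,\beta,\delta)$, with the following properties.*

*(a) It is likely that*
$$\sup_{|x|\le n^2}|S_n^2(x)/(\lambda_2N)-\widetilde L(x)|\le n^{-10\gamma_0}, \tag{5.4}$$
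*and that, uniformly over $x$ within distance one of $\mathcal D$,*
$$S_n^2(x)\asymp V_n^2(x)\asymp N\widetilde L(x)\ge Nn^{-3\gamma_0}/2,\qquad\sum_t|w_t(x)|\le C\sum_tw_t(x),$$
$$|T_n^0(x)|\le n^{2\gamma_0},\qquad\Big|V_{n0}^{-1}(x)\sum_tK[(X_t-x)/h]e_t^2-1\Big|\le n^{-\gamma_0}.$$

*(b) For some $c>0$, uniformly over $\mathcal C$-measurable step functions $z(\cdot)$ with values in $(-\infty,\infty]$,*
$$\mathsf P(|T_n^0|\le z\text{ on }\mathcal D)=\mathsf P(|Z_h|\le z\text{ on }\mathcal D)+O(n^{-c}).$$

*(c) On $[-n^2,n^2]$, for every nonrandom step function $z(\cdot)$ with values in $(-\infty,\infty]$ and every $s>0$,*
$$\mathsf P(|Z_h|\le z+s)-\mathsf P(|Z_h|\le z)\le C(s+n^{-1})\log n,$$
*and $\mathsf P(\sup|Z_h|>\log n)=O(n^{-1})$.*

Local linear weights reproduce linear functions. Subtracting from $g$ its tangent at $x$, we see from part (a) and (A2) that it is likely that
$$|T_n(x)-T_n^0(x)|\le Ch^2S_n(x)g_0(x)/\sigma(x)\quad\text{for all }x\in\mathcal D. \tag{5.5}$$

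**Proof of Theorem 1.** We use three published facts.

1. Under (A1) and (A5), if $h\to0$ and $N/\log^2n\to\infty$, the probability density $\mathcal L_n(v)=S_n^2(n^Hv)/(\lambda_2N)$ converges weakly in $\ell_\infty(\mathbb R)$ to $\mathcal L$. Here $\mathcal L$ is the continuous local time at time one of a nonzero multiple of fractional Brownian motion with index $H$ (Duffy, 2016, Theorem 3.1 and Remark 2.4). His condition on the characteristic function of $\eta_0$ holds because a bounded density is square integrable.
2. If $H=1/2$, then almost surely $\mathcal L$ is positive throughout the interior of the range of the motion (Ray, 1963).
3. We have $\mathsf P\{\sup_{[0,T]}|Z|\le u_T(z)\}\to e^{-2e^{-z}}$ as $T\to\infty$ (Bickel and Rosenblatt, 1973, Appendix A), where
$$u_T(z)=(2\log T)^{1/2}+(2\log T)^{-1/2}\big[z+\log\{\kappa_2^{1/2}/(2^{1/2}\pi)\}\big].$$

In case (i), the infimum of $\mathcal L_n$ over $n^{-H}I_n$ converges in law to $\mathcal L(0)$, which is almost surely positive. To see this, consider the event that the local time at zero is positive at all positive times. By self-similarity its probability equals $\mathsf P(\mathcal L(0)>0)$, which is positive. The event is invariant under rescaling. Rescaling is ergodic, since the Lamperti transform of the motion is a stationary Gaussian process whose covariance tends to zero. The event thus has probability one. In this case we put $I^\pm=I_n$.

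In case (ii), $\mathcal L_n$ is the empirical law of $n^{-H}X_t$ convolved with a law supported on $[-Ahn^{-H},Ahn^{-H}]$. The endpoints of $n^{-H}I_n$ are thus within $Ahn^{-H}$ of the $\pi_1$ and $\pi_2$ quantiles of $\mathcal L_n$. By Facts 1 and 2 and Scheffé's lemma, they converge jointly with $\mathcal L_n$ to the corresponding quantiles of $\mathcal L$. These are distinct points of the open interval on which $\mathcal L>0$. Let $I^+$ and $I^-$ be the intervals obtained by multiplying the two perturbed quantiles in $\widetilde\Theta$ by $n^H$ and moving them outward and inward, respectively, by $n^{H-1/48}$.

In both cases $I^\pm$ are $\mathcal C$-measurable. Moreover $|I^\pm|/|I_n|\to1$ and $|I_n|/h\to\infty$ in probability, and $S_n^2/N$ is bounded above and away from zero on $I^+$ in probability. By (5.4), $I^-\subset I_n\subset I^+\subset\mathcal D$ with probability tending to one.

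Apply Proposition 4(b) to the threshold that equals $u_{|I^\pm|/h}(z)$ on $I^\pm$ and $\infty$ elsewhere. As $Z$ is stationary and independent of $\mathcal C$, Fact 3 gives
$$\mathsf P\Big\{\sup_{I^\pm}|T_n^0|\le u_{|I^\pm|/h}(z)\Big\}\to e^{-2e^{-z}}.$$
If $T\to\infty$ and $T'/T\to1$, then $(\log T)^{1/2}[u_{T'}(z)-u_T(z)]\to0$. The same limit therefore holds with $I_n$ in place of $I^\pm$. Finally, (5.5) and (2.2) give $\sup_{I_n}|T_n-T_n^0|=o_P(\log^{-1/2}n)$, while $\log\bar h^{-1}=O_P(\log n)$. This proves (2.3). □

**Proof of Proposition 1.** By (5.1) and (5.4), it is likely that every $x$ with $S_n^2(x)\ge Nn^{-2\gamma_0}$ belongs to $\mathcal D$. Work on the event of Proposition 4(a), and let $x\in\mathcal D$ and $|y-x|\le Ah$. Subtracting the tangent at $x$ shows that the bias of $\widehat g_n(y)$ is at most $Ch^2g_0(x)$. Its stochastic error has modulus
$$\sigma(y)|T_n^0(y)|/V_n(y)\le\sigma(x)n^{4\gamma_0-\delta}.$$
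Also $\sigma(y)/\sigma(x)=1+O(h)$. Minkowski's inequality for the weights $K[(X_t-x)/h]/V_{n0}(x)$, together with the last bound in Proposition 4(a), proves the first assertion. In the setting of Theorem 1 it gives $\sup_{I_n}|\widehat\sigma_n/\sigma-1|=o_P(1/\log n)$. This suffices because $\Delta_n=O_P(\log^{1/2}n)$. □

**Proof of Theorem 2.** By (5.1), it is likely that $\max_t|X_t|\le n^{H+\gamma/4}$. Since $\int S_n^2=\lambda_2nh$, this gives the lower bound in the likely event
$$cNn^{-\gamma/4}\le\sup_xS_n^2(x)\le Nn^{\gamma/8}. \tag{5.6}$$
The upper bound follows from (5.4) and Proposition 3(a). Define the $\mathcal C$-measurable step function
$$\widetilde\omega=1_{\mathcal D}\,\psi\Big(n^\gamma\widetilde L\big/\sup_{|y|\le n^2}\widetilde L(y)\Big).$$
By (5.4) and (5.6), $\sup|\omega_n-\widetilde\omega|$ is negligible. It is also likely that $\widetilde\omega$ attains the value one and that $\omega_n$ vanishes outside $\mathcal D\cap[-n^{H+\delta},n^{H+\delta}]$.

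The band covers $g$ when $\widehat\Delta=\sup\omega_n|T_n|\sigma/\widehat\sigma_n$ is at most $\widehat z_\alpha$. Put $\widetilde\Delta=\sup\widetilde\omega|T_n^0|$. By Proposition 4(b,c), it is likely that $\sup_{\mathcal D}|T_n^0|\le\log n$. Hence (5.5), (5.6) and Proposition 1 show that $\widehat\Delta-\widetilde\Delta$ is negligible.

Let $F$ be the distribution function of $\sup\widetilde\omega|Z_h|$ given $\mathcal C$. When $\widetilde\omega$ attains one, we claim that
$$F(z+s)-F(z)\le C(s^{1/2}+n^{-1})\log^2n,\qquad z\in\mathbb R,\ 0<s<1. \tag{5.7}$$
For $z\le s^{1/2}$, the left side is at most $\mathsf P(|Z(0)|\le2s^{1/2})$. For $z>s^{1/2}$, the inequalities $\widetilde\omega|Z_h|\le z+s$ and $|Z_h|\le\log n$ imply $|Z_h|\le z/\widetilde\omega+s^{1/2}\log n$. Proposition 4(c) then gives (5.7).

By (5.7) and the bounds on $\omega_n-\widetilde\omega$ and $\sup|Z_h|$, the distribution function of $\sup\omega_n|Z_h|$ given the data is at negligible uniform distance from $F$. Thus $F(\widehat z_\alpha)-(1-\alpha)$ is negligible. Let $z^\pm$ be the $(1-\alpha\pm n^{-c'})$ quantiles of $F$. If $c'>0$ is small enough, (5.7) makes it likely that
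$$z^-+|\widehat\Delta-\widetilde\Delta|\le\widehat z_\alpha\le z^+-|\widehat\Delta-\widetilde\Delta|.$$
Proposition 4(b), with the thresholds $z^\pm/\widetilde\omega$, gives
$$\mathsf P(\widetilde\Delta\le z^\pm)=\mathsf EF(z^\pm)+O(n^{-c})=1-\alpha+O(n^{-c})$$
after decreasing $c$. This proves the coverage statement.

Next cover $[-n^{H+\gamma/4},n^{H+\gamma/4}]$ by $O(n^{H+\gamma/4}/h)$ intervals of length $h$. Suppose that one of them contains a point with $\omega_n<1$. Then $S_n^2\le2Nn^{-7\gamma/8}$ at that point, by (5.6). The choice of $\gamma_0$ in Appendix B ensures $\epsilon_n^{1/2}\le n^{-10\gamma_0}$. So (5.4) and Proposition 3(a) make it likely that every such interval holds at most $CNn^{-7\gamma/8}$ observations. Together they hold at most $Cn^{1-5\gamma/8}\le n^{1-\gamma/2}$. □

**Proof of Theorem 3.** Use (4.2) if $1/q>a/2$, and (4.3) otherwise. The errors (4.2) are i.i.d. with $q$ moments. For (4.3), condition on the walk. Then $u_{t,k}$ is a sum of $M\le2n_k$ independent copies of $\nu_{0,k}$, and Rosenthal's inequality bounds its $q$th absolute moment by $CM/n_k$. Since $\mathsf EM\le CN_k$, the $k$th term of (4.3) has $L^q$ norm $O(n_k^{-\beta})$. It depends only on the $\xi_j$ with $|j-t|<n_k$, so (A3) holds.

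Take $n=n_k$. At least $(\pi_2-\pi_1)n-1$ of the design points lie in $I_n$. With probability bounded away from zero, one of them has $\nu_{s,k}\ne0$; take the first such $s$. Reversing the sign of $\nu_{s,k}$ preserves the joint law. It changes $T_n(X_s)$ by a fixed nonzero multiple of
$$k^{-2}n^{1/q}K(0)/S_n(X_s)\quad\text{or}\quad n^{-\beta}(n/N)^{1/q}V_n(X_s),$$
for (4.2) and (4.3) respectively. Duffy's theorem in Fact 1 also applies with $K$, $K_1$ and $K_2$ in place of $K^2$. As in the proof of Theorem 1, it follows that $S_n$ and $V_n$ have exact order $N^{1/2}$ in probability, uniformly on $I_n$. Thus, for some $c>0$, the change exceeds $2n^c$ with probability bounded away from zero. In that event at least one of the two signs gives $\Delta_n>n^c$. □

## 6. Conclusion

Under (A1)–(A5) and undersmoothing, endogeneity and serial dependence leave the Gumbel limit of the local linear estimator unchanged. For an $I(1)$ regressor the limit holds between sample quantiles, and there the exponents in our moment and dependence conditions are sharp. Under polynomial undersmoothing, a weighted band reaches nearly all the design points with polynomially small coverage error. We have not treated equality in (4.1), data-dependent bandwidths or finite sample performance.

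## Appendix A. Technical lemmas

Put $\Phi_k=\phi_0+\dots+\phi_k$. By (A1) there is a power of two $M_0$ such that $|\Phi_k|\asymp k^{H-1/2}$ for $k\ge M_0$. We call $u_t$ *$M$-local* if it is a function of the $\xi_j$ with $|j-t|<M$. Estimates like the next one are standard in local time limit theory; compare Wang and Phillips (2009) and Duffy (2016, 2017).

**Lemma A.1.** *Let $f$ be bounded and integrable, $0\le s<t$ and $k=t-s\ge2M$, where $M=0$ or $M\ge M_0$. Let $u$ be a function of $(\xi_j)_{j>t-M}$.*

*(a) $\mathsf E_s|f_tu|\le Ck^{-H}\,\mathsf E|u|\int|f|$.*

*(b) If $M\ge M_0$ and $\mathsf Eu=0$, then $|\mathsf E_sf_tu|\le CM^Hk^{-2H}\|u\|_2\int|f|$.*

*(c) If $\int f=0$ and $f$ vanishes outside an interval of length $l\ge1$, then $|\mathsf E_sf_t|\le Clk^{-2H}\int|f|$.*

**Proof.** Write $X_t=P_1+P_2+P_3$, where $P_1$ is $\mathcal F_s$-measurable,
$$P_2=\sum_{M\le j<k}\Phi_j\eta_{t-j},\qquad P_3=\sum_{0\le j<M}\Phi_j\eta_{t-j}.$$
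Then $\mathcal F_s$, $P_2$ and $(P_3,u)$ are independent. We claim that $P_2$ has a density $\rho$ with
$$\rho\le Ck^{-H},\qquad|\rho(y+v)-\rho(y)|\le C(1+|v|)k^{-2H}.$$
For bounded $k$ this holds because $\Phi_M\ne0$ and $\eta_0$ has a bounded density. The characteristic function $\varphi$ of $\eta_0$ is square integrable and satisfies $|\varphi(\theta)|\le\exp[-c\min(\theta^2,1)]$. For large $k$, use the factors with $k/2\le j<k$ in the characteristic function of $P_2$. Its modulus is at most $\exp(-ck^{2H}\theta^2)$ for $|\theta|\le k^{1/2-H}$. The integral of its modulus over the remaining $\theta$ is $O(e^{-ck})$: apply Cauchy–Schwarz to two factors and bound the others uniformly. Fourier inversion proves the claim.

Part (a) follows at once. For (b), hold $P_1$ fixed and write
$$\mathsf E_sf_tu=\int f(y)\,\mathsf E\{u[\rho(y-P_1-P_3)-\rho(y-P_1)]\}\,dy,$$
and use $\|P_3\|_2\le CM^H$. For (c), take $M=0$ and subtract from $\rho(y-P_1)$ its value at one point of the interval. □

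The next lemma is a form of the classical energy inequality; see Garsia (1973).

**Lemma A.2.** *Let $(a_i)_{i\ge1}$ be a finite sequence adapted to $(\mathcal G_i)$. Suppose that, for constants $A_1,A_2$ and all $k$,*
$$\sum_{i\ge k}\mathsf E(|a_i|\mid\mathcal G_k)\le A_1,\qquad\Big|\sum_{i\ge k}\mathsf E(a_i\mid\mathcal G_k)\Big|\le A_2.$$
*Then $\|\sum_i|a_i|\|_p\le C_pA_1$ and $\|\sum_ia_i\|_p\le C_p(A_1A_2)^{1/2}$ for all $p\ge1$. The first bound needs only the first hypothesis.*

**Proof.** For an integer $p$, we have $(\sum|a_i|)^p\le p!\sum_{i_1\le\dots\le i_p}|a_{i_1}\cdots a_{i_p}|$. Successive conditioning bounds the expectation by $p!A_1^p$.

For the second bound we may assume $A_2\le A_1$. Put $s_k=\sum_{i\ge k}a_i$. From $s_k^2\le2\sum_{i\ge k}a_is_i$ we get $\mathsf E(s_k^2\mid\mathcal G_k)\le2A_1A_2$. For $i\ge2$ let $b_i=\mathsf E(s_1\mid\mathcal G_i)-\mathsf E(s_1\mid\mathcal G_{i-1})$. In this definition $s_1$ can be replaced by $s_k$ for any $k\le i$. Hence $|b_i|\le2A_2$ and $\sum_{i\ge k}\mathsf E(b_i^2\mid\mathcal G_k)\le6A_1A_2$. Apply the first bound to $(b_i^2)$, and use Burkholder's inequality and $|\mathsf E(s_1\mid\mathcal G_1)|\le A_2$. □

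Let $f\in\mathcal K$ and $\mathcal T\subset\{1,\dots,n\}$. Let $v_t$ be $M$-local, with $M\ge M_0$, $|v_t|\le v^*$ and $\mathsf E|v_t|\le\bar v$. Apply Lemma A.2 with $\mathcal G_t=\mathcal F_{t+M}$, bounding the first $3M$ terms directly and the others by Lemma A.1(a). This gives
$$\sum_{t\in\mathcal T}|f_tv_t|\prec Mv^*+h\bar v\max_{s\ge0}\sum_{t\in\mathcal T,\,t>s}(t-s)^{-H}. \tag{A.1}$$
In particular, $\sum_{t\in\mathcal T}|f_t|\prec1+h|\mathcal T|^{1-H}$. Put
$$\mu_M=1+hM^{1-H},\qquad\Upsilon_p(M)=(N\mu_M)^{1/2}+n^{1/p}\mu_M^{1-1/p}.$$

**Lemma A.3.** *Let $p>2$ and $M_0\le M\le2n$. Let $u_t$ be centred with $\|u_t\|_p\le\theta$, and let it be $M$-local if $M<n$. For $\varepsilon>0$ and any nonrandom family of $O(n^C)$ members of $\mathcal K$,*
$$\mathsf P\Big\{\max_f\Big|\sum_tf_tu_t\Big|>n^{3\varepsilon}\theta\,\Upsilon_p(M)\Big\}=O(n^{-\varepsilon}),$$
*uniformly in $M$.*

**Proof.** Take $\theta=1$. Let $\Gamma_i$, $m_i$ and $q_i$ be the sums of $f_tu_t$, $|f_t|$ and $|f_t|u_t^2$, respectively, over $(i-1)M<t\le\min(iM,n)$. Outside an event of probability $O(n^{-\varepsilon})$, we have $\sum_t|u_t|^p\le n^{1+\varepsilon}$ and $m_i\le n^\varepsilon\mu_M$ for all $i$ and $f$. Hölder's inequality then gives
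$$|\Gamma_i|\le b:=Cn^{\varepsilon+1/p}\mu_M^{1-1/p}.$$
This deals with $\Gamma_1$ and $\Gamma_2$, and hence with the case $M\ge n$.

For $i\ge3$ put $\mathcal G_i=\mathcal F_{(i-3)M}$ and $\bar\Gamma_i=\mathsf E(\Gamma_i\mid\mathcal G_i)$. By Lemma A.1, $|\bar\Gamma_i|\le C\mu_M\le b$, and Lemma A.2 applies to $(\bar\Gamma_i)$ with $A_1=CN$ and
$$A_2=ChM^H\sum_{k=2M}^nk^{-2H}\le C\mu_M\log n.$$
Thus $\sum_i\bar\Gamma_i\prec(N\mu_M)^{1/2}$.

The same two lemmas give $\sum_i\mathsf E(q_i\mid\mathcal G_i)\prec N$. By Cauchy–Schwarz,
$$\Gamma_i^2\le n^\varepsilon\mu_Mq_i+\Gamma_i^21\{m_i>n^\varepsilon\mu_M\}.$$
Since $p>2$, the mean of the last term decays faster than any power of $n$. Therefore $\sum_i\mathsf E(\Gamma_i^2\mid\mathcal G_i)\le v:=n^{3\varepsilon}N\mu_M$ for all $f$, outside an event of probability $O(n^{-\varepsilon})$.

Along each residue class of $i$ modulo four, $y_i=\Gamma_i-\bar\Gamma_i$ is a martingale difference sequence. We follow Freedman (1975). Let $s=(v^{1/2}+2b)^{-1}$. As $e^x\le1+x+x^2$ for $x\le1$, the process
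$$\exp\Big\{s\sum\min(y_i,2b)-s^2\sum\mathsf E(y_i^2\mid\mathcal G_i)\Big\}$$
is a supermartingale, and so is its analogue for $-y_i$. The probability that the preceding bounds hold while $|\sum y_i|>s^{-1}(1+\log^2n)$ is thus at most $2e^{-\log^2n}$. A union bound completes the proof. □

## Appendix B. Proofs of Propositions 2–4

**Proof of Proposition 2.** *Step 1: reduction to $\bar e_t$.* For $1\le M\le2n$,
$$M^{-\beta}\Upsilon_q(M)N^{-1/2}\le C(M^{-\beta}+n^{-\delta/2}),\qquad M^{-\beta}\Upsilon_{q/2}(M)N^{-1}\le Cn^{-\delta}. \tag{B.1}$$
To check this, split $\mu_M$ into its two terms. Each resulting expression is a power of $M$, so it suffices to evaluate it at $M=1$ and $M=n$. There (A4) applies, together with its consequence $n^{-\beta}(n/N)^{2/q}\le n^{-2\delta}$.

Write $e_t-e_t^{(m)}$ as the sum of $e_t^{(M)}-e_t^{(M/2)}$ over the powers of two $M\in(m,2n)$, replacing $e_t^{(M)}$ by $e_t$ for the one with $M\ge n$. There are $O(\log n)$ terms, with $L^q$ norms $O(M^{-\beta})$. Lemma A.3 and (B.1) show that $\max_f|N^{-1/2}\sum f_t(e_t-e_t^{(m)})|$ is negligible.

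Likewise, $e_t^2-1$ is the sum of the centred versions of $(e_t^{(M_0)})^2$ and of the successive differences $(e_t^{(M)})^2-(e_t^{(M/2)})^2$. These have $L^{q/2}$ norms $O(M^{-\beta})$. Lemma A.3 with $p=q/2$ proves the assertion about $e_t^2-1$.

It is likely that $\max_t|e_t^{(m)}|\le\tau$. The mean removed in the definition of $\bar e_t$ is $O(\tau^{1-q})=O(n^{-3/4})$, and $N^{-1/2}\sum|f_t|\prec n^{1/4}$. Hence $\max_f|N^{-1/2}\sum f_t(e_t-\bar e_t)|$ is negligible. We also record that
$$|\bar e_t|\le2\tau\le2N^{1/2}n^{-\delta/2},\qquad\|\bar e_t\|_4\le C,\qquad|\mathsf E\bar e_t^2-1|\le C\epsilon_n.$$
The first of these gives $|D_i|\le C\ell n^{-\delta/2}\le Cn^{-\delta/4}$.

*Step 2: the compensators.* By Lemma A.1, $|\bar\Sigma_i|\le Ch\ell N^{-1/2}$, and Lemma A.2 applies to $(\bar\Sigma_i)$ with $A_1=CN^{1/2}$ and $A_2=ChmN^{-1/2}\log n$. Thus
$$\sum_i\bar\Sigma_i\prec(hm)^{1/2},\qquad\sum_i\bar\Sigma_i^2\prec h\ell. \tag{B.2}$$

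*Step 3: the squares.* Let $i$ range over any nonrandom index set, and let $\mathcal T$ be the union of the corresponding cores. Apply Lemmas A.1 and A.2 to $f_t^2(\bar e_t^2-\mathsf E\bar e_t^2)$, $t\in\mathcal T$, with $\mathcal G_t=\mathcal F_{t+m}$, $A_1=CN$ and $A_2=Cm\tau^2$. We obtain
$$N^{-1}\sum_{t\in\mathcal T}f_t^2(\bar e_t^2-1)\prec m^{1/2}n^{-\delta/2}+\epsilon_n\le C\epsilon_n.$$

For the cross products, put $v_t=\bar e_t^21\{\bar e_t^2>n^{\delta/2}\}$. Then $|\bar e_t\bar e_s|\le n^{\delta/2}+v_t+v_s$, and (A.1) gives $\sum_t|f_t|v_t\prec m\tau^2+Nn^{-\delta/2}$. For $1\le j<\ell$, use Lemma A.1(a) twice with $M=0$, and Lemma A.2 with $\mathcal G_t=\mathcal F_{t+\ell}$. This gives $\sum_t|f_tf_{t+j}|\prec\ell+Nh$. Consequently
$$N^{-1}\sum_{0<|t-s|<\ell}|f_tf_s\bar e_t\bar e_s|\prec\ell\Big[n^{\delta/2}\Big(\frac\ell N+h\Big)+\frac{m\tau^2}N+n^{-\delta/2}\Big]\le Cn^{-\delta/4}.$$
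The last two displays show that $\sum\Sigma_i^2-N^{-1}\sum_{\mathcal T}f_t^2\prec\epsilon_n$, and so $\sum\Sigma_i^2\prec1$. By (B.2) and Cauchy–Schwarz,
$$\sum_iD_i^2-N^{-1}\sum_{t\in\mathcal T}f_t^2\prec\epsilon_n. \tag{B.3}$$
Burkholder's inequality now gives $\sum_bU_b(f)\prec1$.

*Step 4: the gaps.* Let $\mathcal T_0$ consist of the times $t\le n$ outside all cores. Any $\ell$ consecutive integers include at most $3m$ of them, so the maximum in (A.1) is $O(m+n^{1-H}/m)$. Hence $N^{-1}\sum_{\mathcal T_0}f_t^2\prec1/m\le\epsilon_n$. With (B.3), this proves (5.2).

The times $t<2m$ contribute $O(mn^{-\delta/2})$ to $N^{-1/2}\sum_{\mathcal T_0}f_t\bar e_t$. The other gaps are $\{i\ell-m<t<i\ell+2m\}$, $i\ge1$. Put $s_0=0$ and $s_i=i\ell+3m$. The $i$th gap lies in $[s_{i-1}+2m,s_i-m]$ and has fewer than $\ell$ points. Steps 2 and 3 therefore apply to the gaps, with the filtration $(\mathcal F_{s_i})$. Burkholder's inequality then yields $N^{-1/2}\sum_{\mathcal T_0}f_t\bar e_t\prec\epsilon_n^{1/2}$. Together with Step 1 and (B.2), this proves the remaining assertion. □

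**Proof of Proposition 3.** (a) As in Duffy (2016), we subtract a triangular function with the same integral. Suppose that $f\in\mathcal K$ vanishes outside $[y-2R,y+2R]$ for a lattice point $y$, and put
$$f^0=f-\Big(\int f\Big)R^{-1}\Lambda[(\cdot-y)/R].$$
Then $\int f^0=0$, $|f^0|\le C$ and $\int|f^0|\le Ch$. Lemma A.1(a,c) gives
$$|\mathsf E_sf^0_{s+k}|\le Chk^{-H}\min(1,Rk^{-H})\le Chk^{-H}(Rk^{-H})^{1-H}.$$
Lemma A.2 applies with $A_1=CN$ and $A_2=C+CN(Rn^{-H})^{1-H}$. Therefore
$$N^{-1}\sum_{t\in\mathcal T_b}f_t-L_b(y)h^{-1}\int f\prec N^{-1/2}+n^{-(1-H)/48}\le2\epsilon_n. \tag{B.4}$$
The added noise is $\prec n^{-1/24}\le\epsilon_n$. Every $f\in\mathcal K$ is a sum of boundedly many pieces, each supported in one lattice cell. This proves the first assertion.

Now let $f$ in (B.4) be the indicator of an interval of length $h$. With (A.1), this gives the bounds on $\widetilde L_b$ and, after summing over $b$, on $\widetilde L$. Using the same $f$ for two adjacent lattice points gives the last assertion, since $J\epsilon_n\le2\epsilon_n^{1/2}$.

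(b) Both $U_b$ and $G_b$ are linear in $f$, so by polarization we may take $f^1=\dots=f^k=f$. Put $P_j=\sum_{i\in\mathcal I_b}D_i^j$ and $V=h^{-1}\int f^2\widetilde L_b$. Proposition 2, part (a) and Burkholder's inequality give
$$P_1\prec1,\qquad V\prec1,\qquad P_2-V\prec\epsilon_n,\qquad P_j\prec\epsilon_n\quad(j\ge3).$$
Let $Q_j$ be the $j$th elementary symmetric polynomial in $(D_i)_{i\in\mathcal I_b}$, with $Q_0=1$. We use a polynomial form of the product device of McLeish (1974), namely the formal identity
$$e^{zP_1}=\Big(\sum_jQ_jz^j\Big)\exp\Big(\sum_{j\ge2}(-z)^jP_j/j\Big).$$
Comparing coefficients of $z^k$ gives
$$P_1^k-\sum_{0\le l\le k/2}\frac{k!}{2^ll!}V^lQ_{k-2l}\prec\epsilon_n.$$
Here $P_1=U_b(f)$, and $V$ is $\mathcal H_b$-measurable. Given $\mathcal H_b$, $G_b(f)$ is centred normal with variance $V$. Its $k$th moment is the term with $2l=k$, or zero if $k$ is odd. It remains to prove that
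$$\mathsf E(Q_j\mid\mathcal H_b)\prec\epsilon_n\qquad\text{for each fixed }j\ge1. \tag{B.5}$$

Write $Q_j=\sum_{i\in\mathcal I_b}D_iQ^{(i)}$, where $Q^{(i)}$ is the elementary symmetric polynomial of degree $j-1$ in the differences of the group that precede $D_i$. It is a fixed polynomial in their power sums, so $\max_i|Q^{(i)}|\prec1$.

Let $(\xi'_t)$ be a copy of $(\xi_t)$, independent of everything else. Replace $\xi_t$ by $\xi'_t$ in period $i$ only, and denote the resulting path and $i$th difference by $X^{(i)}$ and $D_i'$. Since $\max_{k\le n}|\Phi_k|\le Cn^{H-1/2}$, the right side of (5.3) for $X$ and $X^{(i)}$ is at most
$$\chi_i=Cn^{-3/8}\sum_{(i-1)\ell<t\le i\ell}|\eta_t-\eta_t'|.$$
Hence
$$|\rho(\theta\mid X)-\rho(\theta\mid X^{(i)})|\le\min(1,\chi_i)\,[\rho(\theta\mid X)+\rho(\theta\mid X^{(i)})]. \tag{B.6}$$

Let $\Gamma$ be bounded and $\mathcal H_b$-measurable. Write it as $\Gamma(\widetilde\Theta)$, where $\Gamma(\theta)$ depends only on $\theta$ and the innovations before $\mathcal T_b$. Given $\mathcal F_{(i-1)\ell}$, the variables $\Gamma(\theta)$ and $Q^{(i)}$ are fixed, while $D_i$ is centred and independent of $X^{(i)}$. Therefore
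$$\mathsf E[\Gamma D_iQ^{(i)}]=\int\mathsf E\big\{\Gamma(\theta)D_iQ^{(i)}[\rho(\theta\mid X)-\rho(\theta\mid X^{(i)})]\big\}\,d\theta.$$
Apply (B.6). In the term that contains $\rho(\theta\mid X^{(i)})$, exchange the innovations of period $i$ with their copies. This yields
$$|\mathsf E[\Gamma D_iQ^{(i)}]|\le\mathsf E\big[|\Gamma|\,|Q^{(i)}|\,\zeta_i\big],\qquad\zeta_i=\min(1,\chi_i)(|D_i|+|D_i'|).$$
Summing over $i$ and using duality, we obtain, for every $p>1$,
$$\|\mathsf E(Q_j\mid\mathcal H_b)\|_p\le\Big\|\max_i|Q^{(i)}|\sum_i\zeta_i\Big\|_p. \tag{B.7}$$

To bound $\sum\zeta_i$, regard $\xi_t'$ as a part of $\nu_t$. Then $\zeta_i$ is $\mathcal F_{i\ell}$-measurable and at most $Cn^{-\delta/4}$. For $i\ge l+3$, exchangeability and Lemma A.1(a) with $M=\ell$ give
$$\mathsf E_{l\ell}\zeta_i\le2\mathsf E_{l\ell}[(\chi_i+\mathsf E\chi_i)|\Sigma_i|]\le ChN^{-1/2}\|\chi_i\|_2\sum_{t\in\mathcal B_i}(t-l\ell)^{-H}.$$
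These bounds sum to at most $CN^{1/2}\ell n^{-3/8}\le Cn^{-1/16}\le Cn^{-\delta/4}$. By Lemma A.2, $\sum_i\zeta_i\prec n^{-\delta/4}\le\epsilon_n$. Now (B.7) proves (B.5). □

**Proof of Proposition 4.** Let $y_1,\dots,y_p$ be the points of $n^{-3}\mathbb Z$ in $[-n^2-1,n^2+1]$, so that $p=O(n^5)$. For $x$ in this interval, let $[x]$ be the nearest grid point. Suprema over $x$ refer to this interval unless a set is named. Put
$$k_0=\lceil4/(1-H)\rceil,\qquad s_n=\epsilon_n^{1/(4k_0)}.$$

(a) Consider the following functions of $y$: $K_j[(y-x)/h]$ for $j=0,1,2$, $K^2[(y-x)/h]$, and
$$f^{x,1}(y)=K_1\Big(\frac{y-x}h\Big)\frac{\sigma(y)}{\sigma(x)},\qquad f^{x,2}(y)=\frac1hK\Big(\frac{y-x}h\Big)\Big[\frac{\sigma(y)}{\sigma(x)}-1\Big].$$
They belong to $\mathcal K$ and are Lipschitz in $x$ with constant $O(1/h)=O(n^{1/2})$. It is likely that $\sum_t(1+e_t^2)\le n^2$. On that event, replacing $x$ by $[x]$ changes each sum over $t$ below by $O(n^{-1/2})$.

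Put $k^x=\lambda_2^{-1/2}K[(\cdot-x)/h]$ and $U(x)=\sum_bU_b(k^x)$. By Propositions 2 and 3(a), the following are negligible, uniformly in $x$:
$$\frac{V_{nj}(x)}N-\widetilde L(x)\int K_j\quad(j=0,1,2),\qquad\frac{S_n^2(x)}{\lambda_2N}-\widetilde L(x),$$
$$\frac1N\sum_tk^x_t(e_t^2-1),\qquad\frac1{N^{1/2}}\sum_tk_t^xe_t-U([x]).$$
None of them involves $\gamma_0$. Choose $c_1\in(0,\delta]$ so that $s_n\le n^{-c_1}$ and all of them are likely to be at most $n^{-c_1}$ in modulus. Set $\gamma_0=c_1/10$. This gives (5.4).

By Proposition 2, it is also likely that $|\sum_tf_te_t|\le N^{1/2}n^{\gamma_0/4}$ for $f=k^x,f^{x,1},f^{x,2}$ and all $x$. By Proposition 3(a), it is likely that $\widetilde L\ge n^{-3\gamma_0}/2$ within distance one of $\mathcal D$. At such points, $V_{n0}$, $V_{n2}$ and $S_n^2$ equal their approximations up to factors $1+O(n^{-7\gamma_0})$, and $V_{n1}/V_{n2}=O(n^{-7\gamma_0})$. Now
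$$\frac{w_t(x)}{V_{n2}(x)}=K\Big(\frac{X_t-x}h\Big)\Big[1-\frac{X_t-x}h\,\frac{V_{n1}(x)}{V_{n2}(x)}\Big]$$
and
$$S_n(x)T_n^0(x)=\lambda_2^{1/2}\sum_tk^x_te_t+h\sum_tf^{x,2}_te_t-\frac{V_{n1}(x)}{V_{n2}(x)}\sum_tf^{x,1}_te_t.$$
These identities prove (a). They also show that
$$\sup_{x\in\mathcal D}\big|T_n^0(x)-\widetilde L(x)^{-1/2}U([x])\big|\quad\text{is negligible}. \tag{B.8}$$

(c) We prove this part next. Since $K'\in L^2$, $Z$ is the integral of a stationary Gaussian process. Integrating the modulus of that process over each grid cell gives
$$\sup_x|Z_h(x)-Z_h([x])|\prec n^{-3}/h\le n^{-2}. \tag{B.9}$$
A union bound on the grid gives the assertion about $\sup|Z_h|$. Nazarov's inequality (Chernozhukov *et al*, 2017, Theorem 1) states that a centred Gaussian vector $Y\in\mathbb R^d$ with unit variances satisfies
$$\mathsf P(Y\le y+s)-\mathsf P(Y\le y)\le s(\sqrt{2\log d}+2)$$
for all $y\in\mathbb R^d$ and $s>0$. Apply it to $(\pm Z_h(y_j))_{j\le p}$, with the infimum of $z$ over each grid cell as the threshold. Together with (B.9), this proves (c).

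(b) Let $z_1,\dots,z_p$ be $\mathcal C$-measurable with values in $(-\infty,\infty]$. We use Lindeberg's replacement method with a smoothed maximum; compare Chatterjee (2005) and Chernozhukov *et al* (2013). Let $\psi_0$ be a smooth function with values in $[0,1]$ that equals one on $(-\infty,1]$ and zero on $[2,\infty)$. With $\vartheta=2s_n^{-1}\log(2p)$, put
$$\Psi(v)=\psi_0\Big(\sum_{j\le p}\sum_\pm\exp\{\vartheta(\pm v_j-z_j-s_n/2)\}\Big),\qquad v\in\mathbb R^p.$$
Then
$$1\{|v_j|\le z_j\text{ for all }j\}\le\Psi(v)\le1\{|v_j|\le z_j+s_n\text{ for all }j\}. \tag{B.10}$$
The derivatives of $\psi_0$ vanish unless its argument is at most two. By the chain rule, the moduli of all the $k$th order partial derivatives of $\Psi$ sum to at most $C_k\vartheta^k$.

Regard $U_b$ and $G_b$ as the vectors with coordinates $U_b(k^{y_j})$ and $G_b(k^{y_j})$. By (5.2), Proposition 3(a) and Burkholder's inequality, their maximum norms are $\prec J^{(H-1)/2}$. The $k_0$th powers of these norms are therefore $\prec J^{-2}\le\epsilon_n$.

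Put $O_b=\sum_{a<b}U_a+\sum_{a>b}G_a$. Expand $\Psi(O_b+U_b)$ and $\Psi(O_b+G_b)$ about $O_b$ to order $k_0-1$. The Taylor coefficients are measurable with respect to $\mathcal H_b$ and $(W_a)_{a>b}$. Conditioning also on these independent Brownian motions leaves the conditional moments in Proposition 3(b) unchanged. Taking the maximum over the polynomially many multi-indices, we find that, for every $\varepsilon>0$,
$$|\mathsf E\Psi(O_b+U_b)-\mathsf E\Psi(O_b+G_b)|=O(n^\varepsilon\vartheta^{k_0}\epsilon_n).$$
The differences telescope over $b\le J$. Since $Js_n^{-k_0}\epsilon_n\le2\epsilon_n^{1/4}$, we obtain
$$\Big|\mathsf E\Psi\Big(\sum_bU_b\Big)-\mathsf E\Psi\Big(\sum_bG_b\Big)\Big|=O(\epsilon_n^{1/5}), \tag{B.11}$$
uniformly in $(z_j)$.

Given $\mathcal C$, the vector $\sum_bG_b$ has the law of $G(y_j)=h^{-1/2}\int k^{y_j}\widetilde L^{1/2}dW$, $j\le p$, for one independent Brownian motion $W$. We may realize $Z_h(x)$ as $h^{-1/2}\int k^xdW$. Then $G([x])-\widetilde L(x)^{1/2}Z_h([x])$ is conditionally centred Gaussian. Its variance is at most $\sup_{|y-x|\le1}|\widetilde L(y)-\widetilde L(x)|\prec\epsilon_n^{1/2}$. As $x$ varies there are only polynomially many such variables. Since $n^{3\gamma_0/2}\epsilon_n^{1/4}\le n^{-\gamma_0}$, (B.9) shows that
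$$\sup_{x\in\mathcal D}\big|\widetilde L(x)^{-1/2}G([x])-Z_h(x)\big|\quad\text{is negligible}. \tag{B.12}$$

Finally, for a constant $s$, the event
$$\big\{|U([x])|\le[z(x)+s]\widetilde L(x)^{1/2}\text{ for all }x\in\mathcal D\big\}$$
has the form $\{|U(y_j)|\le z_j\text{ for all }j\}$ with $\mathcal C$-measurable $z_j$. Changing every $z_j$ by $s_n$ amounts to changing $s$ by at most $n^{3\gamma_0/2}s_n\le n^{-\gamma_0}$. Combining (B.8) with (B.10)–(B.12), we find $c>0$ such that
$$\mathsf P(|T_n^0|\le z\text{ on }\mathcal D)\le\mathsf P(|Z_h|\le z+n^{-c}\text{ on }\mathcal D)+Cn^{-c},$$
$$\mathsf P(|T_n^0|\le z\text{ on }\mathcal D)\ge\mathsf P(|Z_h|\le z-n^{-c}\text{ on }\mathcal D)-Cn^{-c}.$$
Part (c), applied conditionally on $\mathcal C$, completes the proof. □
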